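# Local Greedy Learning and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local greedy algorithm scores each action without knowing which other actions are available. We ask for which hypothesis classes a single such algorithm can compete with the optimal active learner on every finite pool. For binary classes of Littlestone dimension $d\ge2$, we give a local greedy algorithm that uses at most $(d-1+o(1))k\ln k$ queries on every pool that can be labeled with $k$ queries, and we show that the constant $d-1$ is optimal. If the dimension is infinite, some subclass forces $2^k-1$ queries. We also give a local greedy algorithm for response-dependent costs, with an approximation factor that does not depend on the size of the class.

**Keywords:** Interactive learning, greedy algorithms, Littlestone dimension, outcome costs

## 1. Introduction

In pool-based active learning, an algorithm receives a finite pool of actions, selects some of them, and pays for the responses. It stops once the hypothesis class determines the responses to the rest of the pool. Many algorithms for this problem assign a utility to each action and select the best one available [6, 7, 9]. Often the utility depends only on the action and on past responses. A diagnostic guideline, for instance, can rank tests in this way without knowing which tests a given clinic offers.

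Sabato [14] calls such algorithms *local greedy*, and uses the notion to prove lower bounds for response-dependent costs. Her upper bound for the version-space reduction rule, which is local, is an approximation factor of $r(\ln|\mathcal H|+1)$. Here $\mathcal H$ is the hypothesis class and $r$ is the second-smallest cost ratio. The binary case also appears in [16].

The class may be far larger than anything visible on one pool, and may be infinite. Replacing cardinality by a fixed prior gives guarantees that depend on the smallest prior mass of a labeling of the pool [6, 7, 8], which can be arbitrarily small. One can instead count the labelings of the pool, but the resulting rule is no longer local. This leads to our question: *which classes admit one utility function that is near-optimal on all pools?*

We show that the answer is governed by the Littlestone dimension $d$. Consider first binary responses, unit costs, and pools with optimal cost at most $k$. For fixed $d\ge2$, the best guarantee of a local greedy algorithm, in the worst case over classes, is
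$$(d-1)\,k\ln k\;\pm\;O(k\ln\ln k).$$
In comparison, version-space reduction can require order $k^{d-1}$ actions. If $d=\infty$, then on some subclass the best guarantee is exactly $2^k-1$. For any finite response set $\mathcal Y$ and response-dependent costs, we obtain a factor of $O(r\,d\log(|\mathcal Y||\mathcal X|))$ on every pool $\mathcal X$. All of these results concern deterministic algorithms with no computational restriction. We do not claim that our utility functions can be evaluated efficiently.

Local greedy algorithms are the utility-based algorithms of Sabato and Hess [15], who study their emulation on streams. They are also a form of the adaptive priority algorithms of [4], whose limits for set cover are studied in [2]. Our lower bounds use the adversary technique of that literature, in which unselected items are deleted from the input. Our upper bounds replace the size of the version space by a discounted count of leaves in decision trees. The undiscounted, fixed-depth count is familiar from online learning [3, 13], and is a special case of the contextual Shtarkov sum [12]. To our knowledge, the quality of local greedy algorithms has not previously been related to the Littlestone dimension.

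Section 2 sets up the problem, and Section 3 introduces the replacement for version-space size. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. Definitions and Preliminaries

Write $[n]=\{1,\dots,n\}$. Fix a possibly infinite super-domain of actions $\bar{\mathcal X}$, a finite set $\mathcal Y$ of $b\ge2$ responses, a nonempty class $\mathcal H\subseteq\mathcal Y^{\bar{\mathcal X}}$, and a function $\mathrm{cost}:\bar{\mathcal X}\times\mathcal Y\to[0,\infty)$. Selecting $x$ reveals $h^*(x)$ for an unknown $h^*\in\mathcal H$, at a price of $\mathrm{cost}(x,h^*(x))$.

A *history* $S$ is the set of action-response pairs observed so far. Its total cost is $\mathrm{cost}(S)$, and its version space $\mathrm{VS}(S)$ is the set of hypotheses consistent with it. For $V\subseteq\mathcal H$, let
$$V_{x,y}:=\{h\in V\mid h(x)=y\}.$$
An action is *informative* at $S$ if it is not constant on $\mathrm{VS}(S)$.

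A *pool* is a finite set $\mathcal X\subseteq\bar{\mathcal X}$. It partitions $\mathcal H$ into *cells*, where two hypotheses share a cell if they agree on $\mathcal X$. An algorithm $\mathcal A$ selects actions from $\mathcal X$ until the version space is a single cell. Denote its worst-case cost over $h^*$ by $\mathrm{cost}(\mathcal A,\mathcal X)$, and the minimum over all algorithms by $\mathrm{OPT}(\mathcal X)$. When the cells are singletons, this is the exact identification objective of [14].

**Definition 2.1** ([14]). A *local greedy algorithm* is given by a utility function $u(x,S)$ that does not depend on the pool. In each iteration it selects an action of maximal utility among the unselected actions of the pool. Ties are broken by a fixed order on $\bar{\mathcal X}$.

Only the order of the utilities matters, so we allow values in $[-\infty,\infty]$.

Let $\phi(x)$ be the second-smallest of the $b$ costs of $x$, counted with multiplicity. The *second-smallest cost ratio* $r$ of a pool is the least number $r\ge1$ such that $\mathrm{cost}(x,y)\le r\phi(x)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. We assume that it is finite. For binary responses, $r=1$.

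The *Littlestone dimension* [11, 5] is defined recursively. We have $\mathrm{Ldim}(V)\ge0$ if $V\neq\emptyset$. We have $\mathrm{Ldim}(V)\ge j+1$ if there are $x$ and $y\ne y'$ such that both $V_{x,y}$ and $V_{x,y'}$ have dimension at least $j$.

A *decision tree* is a finite rooted tree in which each internal node is labeled by an action of $\bar{\mathcal X}$ and has one child for each response. A set $V$ *reaches* a leaf if the responses of some $h\in V$ lead to that leaf. Define
$$N_d(n):=\sum_{i=0}^d\binom ni(b-1)^i .$$
The following counting bound is standard (see [3, 13]).

**Lemma 2.2.** *If $\mathrm{Ldim}(V)\le d$, then in any decision tree, $V$ reaches at most $N_d(n)$ leaves of depth at most $n$.*

*Proof.* If $n=0$, $d=0$, or the tree is a single leaf, the count is at most one. Otherwise, let $x$ label the root. At most one of the sets $V_{x,y}$ has dimension $d$. By induction, the count is at most $N_d(n-1)+(b-1)N_{d-1}(n-1)=N_d(n)$. ∎

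We use the estimates $N_d(n)\le(bn)^d$ for $n\ge1$, and $N_d(n)\le(en/d)^d$ for $b=2$ and $n\ge d\ge1$. The next lemma bounds the dimension of our constructions.

**Lemma 2.3.** *Suppose that the hypotheses are words, and that no two distinct words agree on $d$ coordinates. Suppose also that each action returns the truth value of a conjunction of conditions of the form "coordinate $i$ equals $v$". Then $\mathrm{Ldim}(\mathcal H)\le d$.*

*Proof.* If the dimension exceeded $d$, we could select $d$ informative actions in succession, receive the response $1$ to each, and still have two consistent hypotheses. Each of these responses fixes a coordinate that earlier responses had not fixed, since otherwise the action would not be informative. The two hypotheses would therefore agree on $d$ coordinates. ∎

### 2.1. An example

With binary responses and unit costs, version-space reduction selects an action maximizing $\min_y|\mathrm{VS}(S)_{x,y}|$. We show that a small dimension does not make this rule near-optimal.

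Let $d,p\ge2$, and enumerate $[p]^{d-1}$ as $z_1,\dots,z_n$. The hypotheses are the words $(z_i,j)$ with $j\in[3^{n-i}]$. Those beginning with $z_i$ form *group* $i$. Let $\bar{\mathcal X}$ consist of all conjunctions, so that the dimension is at most $d$ by Lemma 2.3. The pool contains the actions that test the value of one of the first $d-1$ coordinates, and the actions that test membership in one group. Its cells are the groups, and $\mathrm{OPT}(\mathcal X)\le k:=(d-1)(p-1)$.

Each group is larger than all later groups together. Hence, when groups $i,\dots,n$ remain, the most balanced split separates group $i$ from the rest. If $h^*$ is in the last group, the rule selects $p^{d-1}-1$ actions, which is of order $k^{d-1}$ for fixed $d$. This is close to the worst possible. By Lemma 2.2 there are at most $N_d(k)$ cells, so any rule that selects only informative actions stops after $O(k^d)$ of them.

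## 3. Generalizing version-space reduction

In the example, cardinality varies over an exponential range. We replace it by a set function whose range is polynomial in the length of the run. This function is not additive, but it satisfies two inequalities that suffice for a greedy analysis.

Let $\mathrm{Ldim}(\mathcal H)\le d$, where $1\le d<\infty$. Define the non-increasing weights
$$\omega(n):=\frac1{N_d(n)\,(1+\ln N_d(n))^2}.$$
The *capacity* of $V\subseteq\mathcal H$ at time $t\ge0$ is
$$\mu_t(V):=\sup_{\mathcal T}\ \sum_{\substack{\text{leaves }\ell\text{ of }\mathcal T\\ \text{reached by }V}}\omega\big(t+\mathrm{depth}(\ell)\big).$$
The supremum ranges over all decision trees on $\bar{\mathcal X}$, so capacity does not depend on the pool.

**Lemma 3.1.** *Capacity has the following properties.*

(a) *$\mu_t(V)$ is non-decreasing in $V$ and non-increasing in $t$. Moreover, $\mu_t(\emptyset)=0$, and $\omega(t)\le\mu_t(V)\le2$ for $V\neq\emptyset$.*

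(b) *$\mu_t(V\cup V')\le\mu_t(V)+\mu_t(V')$.*

(c) *$\sum_{y\in\mathcal Y}\mu_{t+1}(V_{x,y})\le\mu_t(V)$ for every action $x$.*

*Proof.* Monotonicity is immediate, and the one-leaf tree gives the lower bound in (a). For the upper bound, list the reached leaves of a tree by increasing depth. By Lemma 2.2, the depth $n$ of the $j$th leaf satisfies $N_d(n)\ge j$. The total weight is therefore at most
$$\sum_{j\ge1}\frac1{j(1+\ln j)^2}\le1+\int_1^\infty\frac{dz}{z(1+\ln z)^2}=2.$$
For (b), a leaf reached by $V\cup V'$ is reached by $V$ or by $V'$. For (c), take any trees for the sets $V_{x,y}$, attach them below a root labeled $x$, and take suprema. ∎

Consider a run $(x_1,y_1),\dots,(x_T,y_T)$ of an algorithm on a pool. Let $S_t$ consist of its first $t$ pairs, and denote
$$V_t:=\mathrm{VS}(S_t),\qquad W_t:=V_{t-1}\setminus V_t,\qquad w_t:=\mu_t(W_t).$$
The sets $W_t$ are disjoint, and each is a union of cells. In particular, any cell meets at most one of them.

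**Lemma 3.2.** *For $0\le t\le T$ and $J\subseteq\{t+1,\dots,T\}$,*
$$\sum_{s\in J}w_s\le\mu_t\Big(\bigcup_{s\in J}W_s\Big).$$

*Proof.* Let $U_s$ be the union of the sets $W_j$ with $j\in J$ and $j>s$. The members of $U_{s-1}$ that respond $y_s$ to $x_s$ form $U_s$. The remaining members form $W_s$ if $s\in J$, and there are none otherwise. By Lemma 3.1(b,c),
$$\mu_{s-1}(U_{s-1})\ge\mu_s(U_s)+\mathbb I[s\in J]\,w_s.$$
Summing over $s=t+1,\dots,T$ proves the claim. ∎

## 4. Tight bounds for local greedy algorithms

Sections 4.1 and 4.2 give matching bounds for binary responses and unit costs. Section 4.3 treats response-dependent costs, and Section 4.4 treats infinite dimension. The implicit constants in Theorems 4.1 and 4.3 are absolute.

### 4.1. An upper bound for unit costs

For $\mathcal Y=\{0,1\}$, define
$$u^\mu(x,S):=\min_{y\in\{0,1\}}\mu_{|S|+1}\big(\mathrm{VS}(S)_{x,y}\big).$$

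**Theorem 4.1.** *Suppose that responses are binary, all costs are $1$, and $\mathrm{Ldim}(\mathcal H)\le d$. Let $\mathcal A$ be the local greedy algorithm for $u^\mu$. For every integer $k\ge3$ and every pool with $\mathrm{OPT}(\mathcal X)\le k$,*
$$\mathrm{cost}(\mathcal A,\mathcal X)\le(d-1)\,k\ln k+O(d\,k\ln\ln k).$$

The algorithm does not need to know $k$, and the bound involves neither $|\mathcal H|$ nor $|\mathcal X|$.

We relate the greedy choice to the optimum through the following lemma. It adapts the argument on bifurcating algorithms in [14, Lemma 4.6], which is related to the specifying sets of [10]. We state it for general responses and costs, since it is used again in Section 4.3.

**Lemma 4.2.** *Let $S$ be a history on a pool $\mathcal X$, and suppose that $V=\mathrm{VS}(S)$ contains at least two cells. For any $\hat y:\mathcal X\to\mathcal Y$, there are a cell $C$ and a nonempty set $I\subseteq\mathcal X$ of actions informative at $S$ such that*

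(i) *$V\setminus C\subseteq\bigcup_{x\in I}\big(V\setminus V_{x,\hat y(x)}\big)$;*

(ii) *$\sum_{x\in I}\mathrm{cost}(x,\hat y(x))\le r\,\mathrm{OPT}(\mathcal X)$;*

(iii) *$\mathrm{cost}(x,y)\le r\,\mathrm{OPT}(\mathcal X)$ for all $x\in I$ and $y\in\mathcal Y$.*

*Proof.* Simulate an optimal algorithm from its beginning, maintaining a union of cells $U$ that is consistent with the simulated responses. Initially $U=V$. While $U$ contains at least two cells, the optimal algorithm must select another action $x$. If $x$ is constant on $U$, give that constant as the response. Otherwise, append $x$ to $I$, give the response $\hat y(x)$, and replace $U$ by $U_{x,\hat y(x)}$. At the end, $U$ is empty or is a single cell. Any cell $C\supseteq U$ satisfies (i).

Let $a_1,\dots,a_j$ be the members of $I$ in order. Just before $a_i$ was appended, it had two possible responses on $U$, and one of them costs at least $\phi(a_i)$. Running the optimal algorithm on a hypothesis of $U$ with that response shows that
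$$\sum_{l<i}\mathrm{cost}(a_l,\hat y(a_l))+\phi(a_i)\le\mathrm{OPT}(\mathcal X).$$
Every cost of $a_i$ is at most $r\phi(a_i)$, which gives (iii). Taking $i=j$ and using $r\ge1$ gives (ii). ∎

*Proof of Theorem 4.1.* Fix a run of length $T\ge1$, and let $g_t:=u^\mu(x_t,S_{t-1})$. In iteration $t$, informative actions have utility at least $\omega(t)$. All other actions, including those already selected, have utility zero. Thus $g_t$ is the maximal utility over the entire pool. By Lemma 3.1(a), the utility of each action is non-increasing along the run. Hence
$$g_1\ge\dots\ge g_T\ge\omega(T),\qquad g_t\le w_t.$$

Fix $t$, and apply Lemma 4.2 to $S_{t-1}$, with $\hat y(x)$ a response maximizing $\mu_t((V_{t-1})_{x,y})$. Then $|I|\le k$, and each set in the union in (i) has capacity at most $g_t$ at time $t$. By subadditivity,
$$\mu_t(V_{t-1}\setminus C)\le kg_t.$$
By Lemma 3.2, the terms $g_s$ with $s>t$ and $W_s\cap C=\emptyset$ sum to at most $kg_t$. There is at most one other index $s>t$, and it has $g_s\le g_t$. Setting $\kappa:=k+2$, we obtain
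$$R_t:=\sum_{s=t}^Tg_s\le\kappa g_t.$$
It follows that $R_{t+1}=R_t-g_t\le e^{-1/\kappa}R_t$. In addition, $R_1\le\mu_0(\mathcal H)\le2$ by Lemmas 3.2 and 3.1.

If $T\le d\kappa$, the theorem holds. Otherwise, $R_{T-\kappa+1}$ is a sum of $\kappa$ terms, each at least $\omega(T)$, so
$$\kappa\,\omega(T)\le2e^{-(T-\kappa)/\kappa}.\tag{1}$$
Write $T=d\kappa z$ with $z>1$, and let $L:=\ln(e\kappa z)$. Then $\ln N_d(T)\le dL$, and
$$\ln(1/\omega(T))\le dL+2\ln(1+dL)\le dL+2d\ln(1+L).$$
Taking logarithms in (1) and dividing by $d$ gives
$$z\le(1-1/d)\ln\kappa+3+\ln z+2\ln(2+\ln\kappa+\ln z).\tag{2}$$
The right-hand side is at most $3\ln\kappa+3\ln z+5$, so $z=O(\ln\kappa)$. Substituting this into (2) yields $z\le(1-1/d)\ln\kappa+O(\ln\ln\kappa)$. Multiplying by $d\kappa$ completes the proof. ∎

### 4.2. A lower bound for finite dimension

For $d=1$, Lemma 2.2 shows that a pool has at most $\mathrm{OPT}(\mathcal X)+1$ cells, so every rule that selects only informative actions is optimal. For each $d\ge2$, the leading term of Theorem 4.1 cannot be improved.

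**Theorem 4.3.** *For all integers $d\ge2$ and $k\ge3$, there is a finite binary class $\mathcal H$ with $\mathrm{Ldim}(\mathcal H)\le d$ for which the following holds under unit costs. Every local greedy algorithm $\mathcal A$ has a pool $\mathcal X$, whose cells are singletons, such that $\mathrm{OPT}(\mathcal X)\le k$ and*
$$\mathrm{cost}(\mathcal A,\mathcal X)\ge(d-1)\,k\ln k-O\big(d\,k\ln(d\ln k)\big).$$

The logarithmic factor in [14] is justified there by computational hardness. Theorem 4.3 holds for exact identification with an arbitrary utility function. In the construction, there are several blocks of actions, each of which suffices to identify $h^*$ within $k$ steps. The algorithm does not know which block is fully available.

Let $\lambda:=d\ln k$. We may assume that $k$ exceeds a large absolute constant and that $\lambda\le k^{1/100}$. Otherwise, a suitable implicit constant makes the claimed bound nonpositive. Set
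$$p:=\lfloor k/\lambda\rfloor,\qquad q:=k-dp,\qquad M:=\lceil2\lambda^2\rceil,$$
$$n:=\Big\lfloor\tfrac14(p/M)^d\Big\rfloor,\qquad\theta:=\frac{4qM}{n},\qquad T_0:=\big\lfloor(q-p)\ln(1/\theta)\big\rfloor.$$
Then $p\ge k/(2\lambda)$, $M\le3\lambda^2$, and $q-p\ge k(1-2/\ln k)\ge p$. Also $\frac18(k/(6\lambda^3))^d\le n\le k^d$, so
$$0<(d-1)\ln k-d\ln(6\lambda^3)-\ln(96\lambda^2)\le\ln(1/\theta)<\lambda.$$
Consequently,
$$T_0<k\lambda\le Mp,\qquad T_0\ge(d-1)k\ln k-O(dk\ln\lambda).\tag{3}$$

We use words in $\Omega:=[q]^M\times[p]^{d-1}$. The first $M$ coordinates are called *long*, and the others *short*. A set $E\subseteq[M]\times[q]$ is *sparse* if $|E|\le T_0$ and each $i\in[M]$ is the first entry of at most $p$ of its pairs. A word $h$ *avoids* $E$ if $h_i\neq v$ for all $(i,v)\in E$.

**Lemma 4.4.** *There is a set $\mathcal H\subseteq\Omega$ in which no two distinct words agree on $d$ coordinates, and in which every sparse set is avoided by at least two words.*

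*Proof.* Draw $2n$ independent uniform words in sequence. Keep a word if it agrees with each previously kept word on fewer than $d$ coordinates.

Fix a sparse $E$, and let $e_i\le p$ be the number of its pairs with first entry $i$. Since $1-z\ge e^{-z/(1-z)}$ for $0\le z<1$, a uniform word avoids $E$ with probability
$$\prod_{i\in[M]}(1-e_i/q)\ge\exp\Big(-\frac{|E|}{q-p}\Big)\ge\theta.$$
Conditioned on avoiding $E$, its coordinates are independent, and each is uniform over at least $p$ values. Whatever the earlier draws, the conditional probability that the word is discarded is thus at most
$$2n\binom{M+d-1}{d}p^{-d}\le2n(M/p)^d\le\tfrac12.$$

Each draw therefore gives a kept word avoiding $E$ with probability at least $\theta/2$, conditioned on the past. The probability that the first $n$ draws give no such word is at most $e^{-n\theta/2}=e^{-2qM}$. The same holds for the last $n$ draws. There are at most $2^{qM}$ sparse sets, and $2\cdot2^{qM}e^{-2qM}<1$. Hence the kept words satisfy the lemma with positive probability. ∎

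*Proof of Theorem 4.3.* Let $\mathcal H$ be as in Lemma 4.4. The super-domain is a union of $M$ blocks. Block $i$ contains the following actions for each $v\in[q]$:

- an action that tests whether $h_i=v$;
- for each short coordinate $j$ and each $v'\in[p]$, an action that tests whether both $h_i=v$ and $h_j=v'$.

We say that these actions have *type* $(i,v)$. By Lemma 2.3, $\mathrm{Ldim}(\mathcal H)\le d$. Using block $i$, an algorithm can find $h_i^*$ and then all the short coordinates with at most $q+(d-1)p\le k$ actions. These $d$ coordinates determine $h^*$. Thus every pool containing a full block has singleton cells and optimal cost at most $k$.

Fix $\mathcal A$, and let $\mathcal X_0:=\bar{\mathcal X}$ and $S_0:=\emptyset$. For $t=1,\dots,T_0$, let $x_t$ be the unselected action of $\mathcal X_{t-1}$ that $\mathcal A$ ranks highest at $S_{t-1}$, and set $S_t:=S_{t-1}\cup\{(x_t,0)\}$. If $x_t$ is the $p$th selected action of its block, obtain $\mathcal X_t$ by deleting all unselected actions of that block. Otherwise, let $\mathcal X_t:=\mathcal X_{t-1}$.

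Since $T_0<Mp$, some block has fewer than $p$ selected actions throughout. The process is therefore well defined, and $\mathcal X:=\mathcal X_{T_0}$ contains a full block.

The types of $x_1,\dots,x_{T_0}$ form a sparse set. Two hypotheses avoid this set, and both respond $0$ to all these actions. Let $h^*$ be one of them, and run $\mathcal A$ on $\mathcal X$. For each $t\le T_0$, the history $S_{t-1}$ does not identify $h^*$, and $x_t\in\mathcal X\subseteq\mathcal X_{t-1}$. By induction, $\mathcal A$ selects $x_1,\dots,x_{T_0}$ in order. The theorem follows from (3). ∎

### 4.3. An upper bound for response-dependent costs

We now allow any finite $\mathcal Y$ and any costs. A new difficulty is that most of the capacity may lie in one cell. Eliminating that cell can appear valuable enough to justify a very expensive response, and a local algorithm cannot see the cells. We therefore let the algorithm derive a spending limit from its own history.

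Let $L_t:=\log_2(2/\omega(t))\ge1$. Given a history $S$, write $t=|S|+1$ and $V=\mathrm{VS}(S)$. For each action $x$, fix a *leading response* $\hat y(x,S)$ that maximizes $\mu_t(V_{x,y})$, and let
$$\bar c(x,S):=\max_{h\in V}\mathrm{cost}(x,h(x)).$$
Call $x$ *affordable* if $\bar c(x,S)\le\mathrm{cost}(S)/(2L_t)$. Define
$$u^\mu_{\mathrm{cost}}(x,S):=\begin{cases}\dfrac{\mu_t\big(V\setminus V_{x,\hat y(x,S)}\big)}{\mathrm{cost}(x,\hat y(x,S))}&x\text{ is informative and affordable},\\[2ex]-\bar c(x,S)&x\text{ is informative and not affordable},\\[1ex]-\infty&x\text{ is not informative}.\end{cases}$$
In the first case the numerator is positive, and a zero denominator gives $+\infty$. Thus the algorithm selects an affordable informative action if there is one. Otherwise, it selects an informative action with the smallest $\bar c$.

**Theorem 4.5.** *Suppose that $\mathrm{Ldim}(\mathcal H)\le d$, and let $\mathcal A$ be the local greedy algorithm for $u^\mu_{\mathrm{cost}}$. For every nonempty pool $\mathcal X$ with second-smallest cost ratio $r$,*
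$$\mathrm{cost}(\mathcal A,\mathcal X)\le22\,r\,\big(1+3d\log_2(|\mathcal Y||\mathcal X|)\big)\,\mathrm{OPT}(\mathcal X).$$

For binary responses, the factor is $O(d\log|\mathcal X|)$ for every cost function, including those with free responses. This order is optimal in general: the construction of Section 4.2 has at most $k^3$ actions, and forces a factor of $\Omega(d\log k)$ when $k$ is sufficiently large relative to $d$. Some dependence on $r$ is necessary by [14, Theorem 4.9], but we do not claim that the product of the two factors is optimal for $r>1$.

Fix a run of length $T\ge1$, and denote
$$B:=r\,\mathrm{OPT}(\mathcal X),\qquad c_t:=\mathrm{cost}(x_t,y_t),\qquad P_t:=\mathrm{cost}(S_t).$$
Iteration $t$ is a *surprise* if $y_t\neq\hat y(x_t,S_{t-1})$. We bound the number of surprises, and then the cost of the other iterations once the spending limit exceeds $B$.

**Lemma 4.6.** *For $n\le T$, there are at most $L_n$ surprises in the first $n$ iterations.*

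*Proof.* The sequence $\mu_t(V_t)$ is non-increasing. It starts at a value of at most $2$, and is at least $\omega(n)$ at time $n$. In a surprise, $V_t$ has no more capacity than the part of $V_{t-1}$ with the leading response. By Lemma 3.1(c), $\mu_t(V_t)\le\frac12\mu_{t-1}(V_{t-1})$. ∎

**Lemma 4.7.** *Let $n\le T$, and let $J\subseteq[n]$ be a set of iterations $t$ that are not surprises and satisfy $P_{t-1}>2L_tB$. Then $\sum_{t\in J}c_t\le8BL_n$.*

*Proof.* We may discard iterations of cost zero, and assume that $J\neq\emptyset$. Fix $t\in J$. The selected action is affordable: Lemma 4.2(iii), applied at $S_{t-1}$ with the leading responses, gives a nonempty set $I$ of informative affordable actions. Hence the utility of $x_t$ is $g_t:=w_t/c_t$, and each member of $I$ has utility at most $g_t$. By Lemma 4.2(i,ii) and subadditivity, there is a cell $C$ with
$$\mu_t(V_{t-1}\setminus C)\le g_tB.\tag{4}$$

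We claim that
$$R_t:=\sum_{s\in J,\ s\ge t}w_s\le4g_tB.\tag{5}$$
The terms with $s>t$ and $W_s\cap C=\emptyset$ contribute at most $g_tB$, by Lemma 3.2 and (4). If $W_t\cap C=\emptyset$, then $w_t\le g_tB$ as well.

At most one term remains, and its index $s$ satisfies $C\subseteq W_s$. Let $y$ be the response of the hypotheses in $C$ to $x_s$. Since $y_s$ is the leading response and $V_s\subseteq V_{t-1}\setminus C$,
$$\mu_s\big((V_{s-1})_{x_s,y}\big)\le\mu_s(V_s)\le g_tB.$$
The rest of $W_s$ is contained in $V_{t-1}\setminus C$. Hence $w_s\le2g_tB$, which proves (5).

By (5), $c_t\le4Bw_t/R_t$. If $t'$ is the successor of $t$ in $J$, then
$$w_t/R_t=1-R_{t'}/R_t\le\ln(R_t/R_{t'}).$$
For the last member of $J$, the ratio $w_t/R_t$ equals $1$. The first $R_t$ is at most $2$ by Lemma 3.2. The last is at least $\omega(n)$, because selected actions are informative. Therefore
$$\sum_{t\in J}c_t\le4B\big(1+\ln(2/\omega(n))\big)\le8BL_n.\qquad∎$$

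*Proof of Theorem 4.5.* Choose $n\in[T]$ that maximizes $P_n/L_n$. Let $t_0$ be the last $t\in[n]$ with $P_{t-1}\le2L_tB$. It exists because $P_0=0$.

If $x_{t_0}$ is affordable, then $c_{t_0}\le B$ by the choice of $t_0$. Otherwise, it minimizes $\bar c$ among the informative actions, and $c_{t_0}\le B$ by Lemma 4.2(iii). In both cases,
$$P_{t_0}\le2L_{t_0}B+B\le3BL_n.$$

For $t_0<t\le n$, Lemma 4.2(iii) supplies an informative affordable action, so $x_t$ is affordable. By the choice of $n$,
$$c_t\le\frac{P_{t-1}}{2L_t}\le\frac{P_t}{2L_t}\le\frac{P_n}{2L_n}.$$
By Lemma 4.6, the surprises in this range cost at most $P_n/2$ in total. By Lemma 4.7, the other iterations in this range cost at most $8BL_n$. Thus
$$P_n\le3BL_n+P_n/2+8BL_n,$$
and $P_T/L_T\le P_n/L_n\le22B$. Finally, $1+\ln z\le z$ and $T\le|\mathcal X|$ give
$$L_T\le1+3\log_2N_d(T)\le1+3d\log_2(|\mathcal Y||\mathcal X|).\qquad∎$$

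### 4.4. A lower bound for infinite dimension

We return to binary responses and unit costs. A pool with optimal cost at most $k$ has at most $2^k$ cells. Therefore, any rule that selects only informative actions costs at most $2^k-1$. In infinite dimension, this trivial guarantee can be the best available.

**Theorem 4.8.** *Let $\mathcal H$ be a binary class of infinite Littlestone dimension, and let $k\ge1$. There is a finite subclass $\mathcal H'\subseteq\mathcal H$ such that every local greedy algorithm $\mathcal A$ for $\mathcal H'$ has a pool with*
$$\mathrm{OPT}(\mathcal X)\le k,\qquad\mathrm{cost}(\mathcal A,\mathcal X)=2^k-1.$$
*Both quantities refer to $\mathcal H'$ with unit costs.*

The proof uses thresholds, for which the dependence of the volume-based greedy rule on the pool is discussed in [8]. It relies on a theorem of Shelah, in the form given in [1]: a binary class of infinite Littlestone dimension has, for every $n$, actions $a_1,\dots,a_n$ and hypotheses $h_0,\dots,h_n$ with $h_j(a_i)=\mathbb I[i\le j]$.

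*Proof.* Let $m:=2^k-1$ and $n:=2^m-1$, and let $\mathcal H':=\{h_0,\dots,h_n\}$ be as above. Construct a history of length $m$ as follows. In iteration $t$, let $x_t$ be the action that $\mathcal A$ ranks highest among those $a_i$ that are informative. Give a response that retains at least half of the version space. Before iteration $t$, at least $2^{m-t+1}\ge2$ hypotheses remain, so an informative $a_i$ exists.

Let $\mathcal X:=\{x_1,\dots,x_m\}$, and let $h^*$ be consistent with the entire history. The actions $x_t,\dots,x_m$ are all informative before iteration $t$, and $x_t$ ranks highest among them. Hence, on $\mathcal X$, the algorithm selects all $m$ actions. The pool has $m+1=2^k$ cells, and binary search identifies the correct one with $k$ actions. ∎

Let $G_{\mathcal H}(k)$ be the least $T$ such that every subclass of $\mathcal H$ has a local greedy algorithm costing at most $T$ on all its pools of optimal cost at most $k$. Theorems 4.1 and 4.8 show that there is no rate of growth between $k\log k$ and exponential.

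**Corollary 4.9.** *For every binary class $\mathcal H$ with unit costs, exactly one of the following holds:*

1. *$\mathrm{Ldim}(\mathcal H)<\infty$, and $G_{\mathcal H}(k)=O(k\log k)$ as $k\to\infty$.*
2. *$\mathrm{Ldim}(\mathcal H)=\infty$, and $G_{\mathcal H}(k)=2^k-1$ for every $k\ge1$.*

Passing to subclasses is necessary here. For the class of all binary functions, every algorithm must select the whole pool, so every local greedy algorithm is optimal.

## 5. Conclusions

Finite Littlestone dimension characterizes the binary classes all of whose subclasses can be learned near-optimally by scoring actions without seeing the pool. For unit costs and fixed $d\ge2$, the worst-case price of this restriction is a factor of $(d-1+o(1))\ln\mathrm{OPT}$. Combined with a spending limit, the same capacity function also handles response-dependent costs.

Two questions are left open. The first is whether the guarantee of Theorem 4.1 can be attained by a utility function that is computable in polynomial time from an explicit description of $\mathcal H$. The second is to characterize the good classes when one of the two responses is free. Theorem 4.5 shows that finite dimension is sufficient in that case. It is not necessary, since a scan in a fixed direction learns thresholds with at most one paid response.
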